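# Condensation of the Consensus Matrix in Efficient and Effective Incomplete Multi-view Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**—Efficient and effective incomplete multi-view clustering (EE-IMVC) and its regularized variant require the imputed block of each base clustering matrix to have orthonormal columns, however few rows it has. We ask what this requirement does to the consensus matrix, and show that it concentrates the matrix on the incomplete samples. Consider $m$ views and $k$ clusters, and suppose that each view is the only observed one for more than $k$ samples. Then, for arbitrary data, the incomplete samples hold at least a fraction $(1-1/m)^2/2$ of the squared norm at every local maximizer of EE-IMVC. We identify the problem that is solved when incomplete samples are rare, and give an example in which $3k$ of them move all the weight from two perfect views to three noise views. For exchangeable views missing completely at random, with some single-view samples, we obtain the large-sample global maximizer in closed form. This yields a sharp threshold in a balanced model where each view copies the true label with probability $\theta$ and guesses otherwise. Let the number of samples and then the number of views grow, with at most half of the entries missing. The accuracy of exact $k$-means on the unnormalized consensus rows tends to chance if the missing rate is *below* $(1-\frac1{2k})\frac{1-\theta^2}{1+\theta^2}$, and to one if it is above. Normalizing the rows removes this collapse.

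**Index Terms**—incomplete multi-view clustering, late fusion, imputation, phase transition

## 1 Introduction

Incomplete multi-view clustering (IMVC) partitions samples that are each observed in only some of several views. Methods that impute and cluster jointly differ in what they impute. One group completes the kernel matrices [2]. Another completes the much smaller base clustering matrices and aligns them with a consensus matrix [3]. EE-IMVC [4] and its regularized variant EE-R-IMVC [1] belong to the second group. Their distinguishing feature is that the observed block of each base matrix is frozen, while the imputed block has an orthonormality constraint of its own.

Freezing the observed block is meant to shield complete samples from the imputation [1, Section 3.1]. However, the separate constraint gives the imputed block the same Frobenius norm as the observed one, even if it has a hundred rows and the observed block has a million. The convergence and generalization analyses in [1] do not describe the solution, so three questions remain. i) *Size of the effect.* How much of the consensus matrix belongs to the incomplete samples? ii) *Continuity.* Does the complete-data solution reappear as the missing ratio tends to zero? iii) *Accuracy.* Does observing more data always help?

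We answer these questions by describing the maximizers. A vanishing fraction of the samples can hold a fixed fraction of the consensus matrix, which we call *condensation*. Our contributions are as follows.

1) For arbitrary data in which missing patterns are repeated, we bound the share of the incomplete samples at every local maximizer. We also determine, with an explicit error, the problem solved when these samples are rare. It differs from the complete-data problem and can select only noise views.

2) For exchangeable views missing completely at random, with some single-view samples, we find the large-sample global maximizer of EE-IMVC at every positive level of correlation between views. We show that the alternating algorithm reaches it from an aligned start.

3) In a balanced label-noise model with many views and at most half of the entries missing, we locate the missing rate below which $k$-means on unnormalized rows falls to chance. We also give a sufficient condition for collapse with a fixed number of views.

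## 2 Related Work

### 2.1 EE-IMVC and EE-R-IMVC

Let there be $n$ samples, $m\ge2$ views and $k$ clusters. Let $\mathbf D_p$ be the diagonal projector onto the samples that lack view $p$. Let $\mathbf A_p\in\mathbb R^{n\times k}$ be the observed base matrix padded with zero rows, so that $\mathbf A_p^\top\mathbf A_p=\mathbf I$ and $\mathbf D_p\mathbf A_p=\mathbf 0$. Write $\mathbf U_p$ for the padded imputed block multiplied by the alignment $\mathbf W_p\in\mathbb R^{k\times k}$. The problem in [1, Eq. (6)] is then the case $\tau=1$ of

$$
\begin{aligned}
\max\ \ &\mathrm{Tr}(\mathbf H^\top\mathbf T),\qquad \mathbf T=\mathbf B+\tau\sum_p\beta_p\mathbf U_p,\qquad \mathbf B=\sum_p\beta_p\mathbf A_p\mathbf W_p+\lambda\mathbf H_0,\\
s.t.\ \ &\mathbf H^\top\mathbf H=\mathbf U_p^\top\mathbf U_p=\mathbf W_p^\top\mathbf W_p=\mathbf I_k,\quad \mathbf D_p\mathbf U_p=\mathbf U_p,\quad \boldsymbol\beta\ge0,\ \|\boldsymbol\beta\|_2=1 .
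\end{aligned}\tag{1}
$$

The prior $\mathbf H_0$ has orthonormal columns, and $\lambda=0$ gives EE-IMVC. We introduce the scale $\tau>0$ to study rescaled imputation. It equals one except in Sections 4.1, 4.2 and 5.1 and where stated otherwise. For complete data the blocks $\mathbf U_p$ are absent.

Algorithm 1 of [1] starts from $\mathbf W_p=\mathbf I$, $\mathbf U_p=\mathbf 0$ and uniform weights. It updates $\mathbf H$, the alignments and the imputed blocks in turn by polar factors, and then updates $\boldsymbol\beta$.

### 2.2 Theory of Alignment and Missing Data

For fixed weights, Eq. (1) is an orthogonal trace-sum problem. Won, Zhou and Lange [5] give optimality conditions for such problems. Tightness of the semidefinite relaxation at low noise is proved in [6], [7]. Those models align fixed matrices and have no freely imputed blocks. Imputation in generalized canonical correlation analysis is studied in [8].

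More recently, [9] showed that IMVC protocols with the same nominal missing rate can behave very differently, and bounded the gradients of reconstruction losses. Statistical guarantees for clustering with missing coordinates appear in [10], [11]. We know of no earlier description of the maximizers of Eq. (1).

### 2.3 Condensation and Localization

Our mechanism resembles condensation in the spherical model [12] and in Kingman's selection–mutation model [13], where a multiplier reaches the edge of its range and the excess mass collects there. Our scalar equation is a secular equation of the kind studied in [14]. A different localization effect, caused by dangling sets in spectral clustering, is analyzed in [15]. We borrow these ideas, but the proofs do not rely on the cited results.

## 3 Condensation for Arbitrary Data

The *pattern* of a sample is the set of views it lacks.

### 3.1 Local Maximizers

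Let $\mu_p=\|\mathbf D_p\mathbf H\|_F^2/k$ be the share of $\mathbf H$ on the samples lacking view $p$.

**Theorem 1.** *Suppose there is a probability distribution on patterns, each shared by more than $k$ samples, under which every view is missing with probability at least $\alpha>0$. Then every local maximizer of Eq. (1) satisfies*

$$
\sum_p\frac{\beta_p}{\|\boldsymbol\beta\|_1}\,\mu_p\ \ge\ \frac{\alpha^2}{(\sqrt2+\lambda/\|\boldsymbol\beta\|_1)^2}\ \ge\ \frac{\alpha^2}{(\sqrt2+\lambda)^2}.\tag{2}
$$

*Proof.* Fix $\boldsymbol\beta$ and the $\mathbf W_p$, and ignore views with $\beta_p=0$. Stationarity in $\mathbf U_p$ gives $\mathbf D_p\mathbf H=\mathbf U_p\mathbf S_p$ with $\mathbf S_p$ symmetric. We first show that $\mathbf S_p\succ0$.

Let $\mathbf v$ be a unit eigenvector of $\mathbf S_p$ with eigenvalue at most zero. More than $k$ samples lack view $p$, so we can rotate $\mathbf u=\mathbf U_p\mathbf v$ slightly toward a vector supported on them and orthogonal to the range of $\mathbf U_p$. Call the result $\mathbf u'$. The matrix $\mathbf U_p+(\mathbf u'-\mathbf u)\mathbf v^\top$ is feasible. If the eigenvalue is negative, the objective increases, which is impossible. If it is zero, the objective is unchanged and the new point is also a local maximizer. The condition $(\mathbf I-\mathbf H\mathbf H^\top)\mathbf T=\mathbf 0$ then holds at both points. Hence $\mathbf u'-\mathbf u=\mathbf H\mathbf y=\mathbf D_p\mathbf H\mathbf y$ for some $\mathbf y$. This vector lies in the range of $\mathbf U_p$, a contradiction.

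The optimal $\mathbf U_p$ is therefore continuous in $\mathbf H$ nearby. So $\mathbf H$ locally maximizes

$$f(\mathbf H)=\mathrm{Tr}(\mathbf H^\top\mathbf B)+\sum_p\beta_p\|\mathbf D_p\mathbf H\|_*,$$

where $\|\cdot\|_*$ is the nuclear norm. Take a pattern $M$ shared by more than $k$ samples, and a unit vector $\mathbf d$ supported on them with $\mathbf d^\top\mathbf H=\mathbf 0$. For a unit $\mathbf v\in\mathbb R^k$, the matrix $\mathbf H_\epsilon=\mathbf H+((\cos\epsilon-1)\mathbf H\mathbf v+\sin\epsilon\,\mathbf d)\mathbf v^\top$ is feasible, and

$$
\mathbf H_\epsilon^\top\mathbf D_p\mathbf H_\epsilon=\mathbf S_p^2+\epsilon^2\Big(1_{p\in M}\mathbf v\mathbf v^\top-\tfrac12\big(\mathbf v\mathbf v^\top\mathbf S_p^2+\mathbf S_p^2\mathbf v\mathbf v^\top\big)\Big)+O(\epsilon^4).
$$

The derivative of $\mathrm{Tr}\,\mathbf X^{1/2}$ is $\frac12\mathbf X^{-1/2}$. Thus $f(\mathbf H_\epsilon)+f(\mathbf H_{-\epsilon})\le2f(\mathbf H)$ gives

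$$
\sum_{p\in M}\beta_p\mathbf v^\top\mathbf S_p^{-1}\mathbf v\le\mathbf v^\top\mathbf H^\top\mathbf B\mathbf v+\sum_p\beta_p\mathbf v^\top\mathbf S_p\mathbf v .
$$

Summing over an orthonormal basis and averaging over $M$ yields $\alpha\sum_p\beta_p\mathrm{Tr}\,\mathbf S_p^{-1}\le f(\mathbf H)$. Since $\mathrm{Tr}\,\mathbf S_p^2=k\mu_p$, we have $\mathrm{Tr}\,\mathbf S_p^{-1}\ge k\mu_p^{-1/2}$. By Cauchy–Schwarz,

$$f(\mathbf H)\le k\sum_p\beta_p\big(\sqrt{1-\mu_p}+\sqrt{\mu_p}\big)+\lambda k\le k\big(\sqrt2\|\boldsymbol\beta\|_1+\lambda\big).$$

Jensen's inequality for $\mu\mapsto\mu^{-1/2}$, together with $\|\boldsymbol\beta\|_1\ge1$, gives Eq. (2). □

If each view is the only observed one for more than $k$ samples, we can take $\alpha=1-1/m$. For $\lambda=0$ and large $m$, as few as $m(k+1)$ samples then hold almost half of $\mathbf H$ or more, whatever $n$ is. Section 5.1 shows that the constant $1/2$ cannot be improved.

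### 3.2 Rare Incomplete Samples

A subscript $c$ will mean that the rows of incomplete samples are set to zero. Let $\mathcal M$ be the family of nonempty patterns that occur, and define

$$
\gamma(\boldsymbol\beta)=\max_w\sum_p\beta_p\sqrt{w(p)},\qquad
\Phi(\boldsymbol\beta,\mathbf W)=\mathrm{Tr}\big(\mathbf B_c^\top\mathbf B_c+\gamma(\boldsymbol\beta)^2\mathbf I\big)^{1/2}.\tag{3}
$$

Here $w$ ranges over probability distributions on $\mathcal M$, and $w(p)=\sum_{M\ni p}w_M$. The weight of the incomplete samples in the input is measured by

$$\Delta=\sqrt k\Big(\sqrt m\max_p\|\mathbf A_p-\mathbf A_{p,c}\|_F+\lambda\|\mathbf H_0-\mathbf H_{0,c}\|_F\Big).$$

**Theorem 2.** *Suppose that every view belongs to a pattern in $\mathcal M$, and that every such pattern is shared by at least $k$ samples. Then the optimum of Eq. (1) is within $\Delta$ of $\max\Phi$. Every global maximizer satisfies $\Phi(\boldsymbol\beta,\mathbf W)\ge\max\Phi-2\Delta$ and*

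$$
\big\|\mathbf H_c-\mathbf B_c(\mathbf B_c^\top\mathbf B_c+\gamma(\boldsymbol\beta)^2\mathbf I)^{-1/2}\big\|_F^2\le4\Delta.\tag{4}
$$

*Proof.* Let $J$ be the objective with $\mathbf B_c$ in place of $\mathbf B$. It differs from the true objective by at most $\sqrt k\|\mathbf B-\mathbf B_c\|_F\le\Delta$. Fix $\boldsymbol\beta$ and $\mathbf W$. Placing mass $\beta_p^2$ on a pattern containing $p$, for each $p$, shows that $\gamma\ge1$. Put $\mathbf K=(\mathbf B_c^\top\mathbf B_c+\gamma^2\mathbf I)^{-1/2}$. Let $\mathbf v_j$ be orthonormal eigenvectors of $\mathbf K^{-1}$, with eigenvalues $\rho_j\ge1$.

Set $a_j=\|(\mathbf H-\mathbf H_c)\mathbf v_j\|$. The definition of $\gamma$ gives $\sum_p\beta_p\|\mathbf D_p\mathbf H\mathbf v_j\|\le\gamma a_j$. The vector $(\mathbf H_c\mathbf v_j,a_j)$ has norm one, and $(\mathbf B_c\mathbf v_j,\gamma)$ has norm $\rho_j$. Therefore

$$
J\le\sum_j\big(\langle\mathbf H_c\mathbf v_j,\mathbf B_c\mathbf v_j\rangle+\gamma a_j\big)\le\Phi-\tfrac12\|\mathbf H_c-\mathbf B_c\mathbf K\|_F^2.\tag{5}
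$$

Conversely, let $w$ attain $\gamma$. Let the columns of $\mathbf E_M$ be the coordinate vectors of $k$ samples with pattern $M$, and put $\mathbf G=\sum_M\sqrt{w_M}\,\mathbf E_M$. Choose $\mathbf H=(\mathbf B_c+\gamma\mathbf G)\mathbf K$ and $\mathbf U_p=\mathbf D_p\mathbf G/\sqrt{w(p)}$, with any feasible $\mathbf U_p$ if $w(p)=0$. This point is feasible and has $J=\mathrm{Tr}(\mathbf K\mathbf B_c^\top\mathbf B_c)+\gamma^2\mathrm{Tr}\,\mathbf K=\Phi$.

Thus $\max J=\max\Phi$, and every global maximizer of Eq. (1) has $J\ge\max\Phi-2\Delta$. The claims follow from Eq. (5). □

The complete-data problem corresponds to $\gamma=0$. But $\gamma\ge1$, and it depends only on which patterns occur, not on how often. It rewards views that go missing together, regardless of their content.

**Corollary 1.** *Let $\lambda=0$, fix $k$, and split the views into $\mathcal G$ and $\mathcal N$ with $|\mathcal G|=m_1<m_2=|\mathcal N|$. Let the patterns be $\mathcal N$ and the singletons $\{p\}$, $p\in\mathcal G$, each shared by at least $k$ samples. Consider instances with $\Delta\to0$ and $\mathbf A_p^\top\mathbf A_{p'}\to\mathbf 0$ for all $p\in\mathcal N$ and $p'\ne p$. Then global maximizers have $\beta_p\to0$ for all $p\in\mathcal G$, and*

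$$\mathbf H_c=\big(m_2(m_2+1)\big)^{-1/2}\sum_{p\in\mathcal N}\mathbf A_p\mathbf W_p+o(1).$$

*Proof.* Put $x=\sum_{\mathcal N}\beta_p^2$. By Cauchy–Schwarz, $\gamma^2=1-x+(\sum_{\mathcal N}\beta_p)^2\le1-x+m_2x$. Also $\mathbf B_c^\top\mathbf B_c\preceq(m_1(1-x)+x+o(1))\mathbf I$. Hence

$$(\Phi/k)^2\le(m_1+1)(1-x)+(m_2+1)x+o(1).$$

Uniform weights on $\mathcal N$ give $m_2+1+o(1)$. Theorem 2 therefore forces $x\to1$ and $\sum_{\mathcal N}\beta_p\to\sqrt{m_2}$. So the weights on $\mathcal N$ become uniform, $\mathbf B_c^\top\mathbf B_c\to\mathbf I$ and $\gamma^2\to m_2$. Now apply Eq. (4). □

For example, take two views equal to the true balanced partition and three views of orthonormalized independent Gaussian noise. With complete data, the squared objective divided by $k^2$ is at most $2(1-x)+x+o(1)$, and the value $2$ is attainable. All the weight thus goes to the perfect views. After only $3k$ samples are made incomplete as above, all the weight goes to the noise. The consensus matrix becomes orthogonal to the true cluster indicators as $n\to\infty$.

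## 4 Exact Solution for Exchangeable Views

### 4.1 Formulation

Each sample is an independent copy of $(\sigma,\mathbf x_1,\dots,\mathbf x_m)$. The set $\sigma$ of observed views is nonempty, and its law depends only on $s=|\sigma|$. Write $\pi_l=\Pr(s=l)$ and $q=\mathbb E s/m$, and assume $0<\pi_1<1$. The vectors $\mathbf x_p\in\mathbb R^k$ are jointly independent of $\sigma$ and satisfy

$$
\mathbb E\,\mathbf x_p\mathbf x_p^\top=\mathbf I,\qquad \mathbb E\,\mathbf x_p\mathbf x_{p'}^\top=\mathbf C=\mathrm{diag}(c_1,\dots,c_k)\quad(p\ne p'),\qquad 1\ge c_1\ge\dots\ge c_k>0 .
$$

Let $\mathbf X_p$ have rows $1_{p\in\sigma_i}\mathbf x_p(i)^\top$, and let $\mathbf A_p=\mathbf X_p(\mathbf X_p^\top\mathbf X_p)^{-1/2}$. For maximizers this choice of basis is immaterial, since $\mathbf W_p$ absorbs it. Throughout this section $o(1)$ refers to almost sure convergence as $n\to\infty$, in Frobenius norm for matrices. In particular, $\mathbf A_p=\mathbf X_p/\sqrt{nq}+o(1)$.

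Put $\mathbf z=\sum_{p\in\sigma}\mathbf x_p$. Given $\sigma$, its second moment matrix is diagonal with entries $\psi_j(s)=s+s(s-1)c_j$. Define $\kappa_j>-1$ by

$$
\mathbb E\left[\Big(1-\frac sm\Big)\frac{\psi_j(s)}{(s+\kappa_j)^2}\right]=q\tau^2.\tag{6}
$$

As $\pi_1>0$, the left side decreases strictly from $\infty$ to $0$, so $\kappa_j$ exists and is unique. Finally, set

$$
h_j=\frac{z_j}{(s+\kappa_j)\sqrt{N_j}},\qquad N_j=\mathbb E\frac{\psi_j(s)}{(s+\kappa_j)^2},\qquad \mathbf H^\star_{ij}=\frac{h_j(i)}{\sqrt n}.\tag{7}
$$

### 4.2 The Global Maximizer

**Theorem 3.** *In the model of Section 4.1 with $\lambda=0$, every sequence of global maximizers of Eq. (1) satisfies $\beta_p=m^{-1/2}+o(1)$ and $\mathbf H\mathbf O=\mathbf H^\star+o(1)$ for suitable orthogonal matrices $\mathbf O$.*

*Proof.* *Upper bound.* Fix a feasible point, a unit vector $\mathbf v$ and $\kappa>-1$. Put $b_i=(\mathbf B\mathbf v)_i$ and $a_{ip}=\tau\beta_p(\mathbf U_p\mathbf v)_i$, and let $y_i=(\mathbf T\mathbf v)_i=b_i+\sum_{p\notin\sigma_i}a_{ip}$. Expanding the squares verifies that

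$$
\frac{b_i^2}{s_i+\kappa}+\sum_{p\notin\sigma_i}a_{ip}^2-\frac{y_i^2}{m+\kappa}
=(s_i+\kappa)\Big(\frac{b_i}{s_i+\kappa}-\frac{y_i}{m+\kappa}\Big)^2+\sum_{p\notin\sigma_i}\Big(a_{ip}-\frac{y_i}{m+\kappa}\Big)^2 .
$$

Since $\sum_{i,p}a_{ip}^2=\tau^2$, summing over $i$ gives

$$
\frac{\|\mathbf T\mathbf v\|^2}{m+\kappa}+\sum_i(s_i+\kappa)\Big(\frac{b_i}{s_i+\kappa}-\frac{y_i}{m+\kappa}\Big)^2\le\tau^2+\sum_i\frac{b_i^2}{s_i+\kappa}.\tag{8}
$$

The last sum is a quadratic form in the vectors $\mathbf w_p=\beta_p\mathbf W_p\mathbf v$, which satisfy $\sum_p\|\mathbf w_p\|^2=1$. Its coefficients obey the law of large numbers. Hence, uniformly in these vectors,

$$
\sum_i\frac{b_i^2}{s_i+\kappa}=\frac1{mq}\,\mathbb E\frac{s+s(s-1)\chi}{s+\kappa}+o(1),\qquad \chi=\frac1{m-1}\sum_{p\ne p'}\mathbf w_p^\top\mathbf C\mathbf w_{p'}.\tag{9}
$$

Let $\bar{\mathbf W}=\sum_p\beta_p\mathbf W_p$, whose operator norm is at most $\sqrt m$. Convexity of $\mathbf w\mapsto\mathbf w^\top\mathbf C\mathbf w$ gives $\chi\le(\bar{\mathbf W}\mathbf v)^\top\mathbf C(\bar{\mathbf W}\mathbf v)/m$.

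Choose orthonormal $\mathbf v_k,\mathbf v_{k-1},\dots,\mathbf v_1$, in this order, with $\mathbf v_j$ orthogonal to the first $j-1$ rows of $\bar{\mathbf W}$. Each choice is subject to at most $k-1$ linear conditions. For $\mathbf v=\mathbf v_j$ we obtain

$$
\chi\le c_j\|\bar{\mathbf W}\mathbf v_j\|^2/m\le c_j.\tag{10}
$$

Take $\kappa=\kappa_j$ and substitute for $\tau^2$ from Eq. (6). Then Eqs. (8)–(10) yield $\|\mathbf T\mathbf v_j\|\le L_j+o(1)$, where $L_j=(m+\kappa_j)\sqrt{N_j/(mq)}$. Consequently,

$$\mathrm{Tr}(\mathbf H^\top\mathbf T)\le\sum_j\|\mathbf T\mathbf v_j\|\le\sum_jL_j+o(1).$$

*Attainment.* Take uniform weights, $\mathbf W_p=\mathbf I$, $\mathbf H=\mathbf H^\star$, and

$$(\mathbf U_p)_{ij}=\frac{1_{p\notin\sigma_i}\,z_j(i)}{\tau\sqrt{nq}\,(s_i+\kappa_j)}.$$

By Eqs. (6) and (7), the Gram matrices of $\mathbf H$ and $\mathbf U_p$ tend to $\mathbf I$. Orthonormalization therefore makes the point feasible at a cost $o(1)$. Direct substitution gives $\mathbf T=\mathbf H^\star\mathrm{diag}(L_j)+o(1)$, so the upper bound is attained asymptotically.

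*Uniqueness.* At a maximizer, each inequality above must be tight up to $o(1)$. The coefficient of $\chi$ in Eq. (9) is positive because $\pi_1<1$. Since $c_j>0$, Eq. (10) gives $\|\bar{\mathbf W}\mathbf v_j\|^2\to m$ for every $j$. Hence

$$\sum_p\|\beta_p\mathbf W_p-\bar{\mathbf W}/m\|_F^2=k-\|\bar{\mathbf W}\|_F^2/m\to0 .$$

Thus $\beta_p\to m^{-1/2}$ and $\mathbf W_p-\mathbf W_1\to\mathbf 0$. Multiply $\mathbf H$, $\mathbf U_p$ and $\mathbf W_p$ on the right by $\mathbf O=\mathbf W_1^\top$, so that $\mathbf W_p\to\mathbf I$.

Now repeat the upper bound with the standard basis $\mathbf e_j$, for which $\chi\to c_j$. Tightness forces the sum of squares on the left of Eq. (8) to vanish. Its weights are at least $1+\kappa_j>0$, and $\mathbf B=\sum_p\mathbf X_p/\sqrt{mnq}+o(1)$. So $\mathbf T\mathbf e_j=L_j\mathbf H^\star\mathbf e_j+o(1)$. Finally, $\langle\mathbf H\mathbf e_j,\mathbf T\mathbf e_j\rangle\to L_j$ gives $\mathbf H\mathbf e_j=\mathbf H^\star\mathbf e_j+o(1)$. □

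EE-IMVC thus adds up the observed views of a sample and divides by their number plus a pseudo-count $\kappa_j$. The value $\kappa_j=\infty$ would be zero filling, and $\kappa_j=0$ would be the mean of the available views. For $\tau=1$ and $q>1/2$, the left side of Eq. (6) at zero is at most $1-q<q$. The pseudo-count is then *negative*, and the samples with the fewest views are amplified most.

### 4.3 The Alternating Algorithm

The next result covers regularization with the zero-filled prior $\mathbf H_0=\mathbf Z(\mathbf Z^\top\mathbf Z)^{-1/2}$, where $\mathbf Z=\sum_p\mathbf X_p$.

**Proposition 1.** *Run Algorithm 1 of [1], without its stopping rule, on the aligned matrices $\mathbf A_p$ of Section 4.1, with this prior and any $\lambda\ge0$. Define $\mathbf H^\star$ by Eqs. (6) and (7), using in column $j$ the scale*

$$\tau_j=\Big(1+\lambda\sqrt{mq/\mathbb E\psi_j(s)}\Big)^{-1}.$$

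*Then the iterates satisfy $\lim_{t\to\infty}\limsup_{n\to\infty}\|\mathbf H^{(t)}-\mathbf H^\star\|_F=0$ almost surely.*

*Proof.* We show by induction on $t$ that, up to $o(1)$, the weights are uniform, $\mathbf W_p=\mathbf I$, and $(\mathbf U_p)_{ij}=1_{p\notin\sigma_i}g_j(s_i)z_j(i)/\sqrt n$ with $g_j\ge0$. Initially $g_j=0$. In such a state, up to $o(1)$,

$$
\mathbf T_{ij}=\big(a_j+(m-s_i)g_j(s_i)\big)z_j(i)/\sqrt{mn},\qquad a_j=1/(\tau_j\sqrt q).
$$

These columns are asymptotically orthogonal, so the update of $\mathbf H$ just normalizes them. The matrix whose polar factor gives $\mathbf W_p$ tends to a positive diagonal matrix. All views have the same limiting alignment score, so the weights stay uniform. Dropping the index $j$, the update of $\mathbf U_p$ is

$$
g^+=\frac{a+(m-s)g}{\|a+(m-s)g\|},\qquad \langle g,g'\rangle=\mathbb E\big[(1-s/m)\psi(s)g(s)g'(s)\big].
$$

This acts on functions of the sizes $s<m$ with $\pi_s>0$, and completes the induction.

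The update is a generalized power step [16] for the convex function $\Psi(g)=a\langle1,g\rangle+\frac12\langle g,(m-s)g\rangle$. For nonnegative unit $g$,

$$\Psi(g^+)-\Psi(g)\ge\langle\nabla\Psi(g),g^+-g\rangle\ge\tfrac12a\|1\|\,\|g^+-g\|^2 .$$

As $\Psi$ is bounded on the sphere, every limit point is a nonnegative fixed point. Writing $\|\nabla\Psi(g)\|=m+\kappa$, such a point satisfies $(s+\kappa)g(s)=a$. At $s=1$ this forces $\kappa>-1$, and $\|g\|=1$ is Eq. (6). The fixed point is therefore unique, and it gives Eq. (7). □

## 5 Threshold Analysis

We let $n\to\infty$ first. We then take one of the following limits of the model of Section 4.1, with $k$ and $\mathbf C$ fixed.

- **(F)** *Few missing entries:* $m$ is fixed and $\pi_m\to1$.
- **(M)** *Many views:* $m\to\infty$, and $s/m$ converges in law to a random variable $r>0$, with mean $\bar q$.

In both cases $\pi_1$ is positive and tends to zero. In this section $o(1)$ refers to the iterated limit.

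### 5.1 The Condensed Share

Let $\phi_j=\mathbb E[h_j^2;\,s=1]$ be the share of column $j$ held by single-view samples.

**Theorem 4.** *Suppose that the scale used in column $j$ converges to $\tau>0$. Then*

$$
\phi_j\to\frac{\tau^2(m-1)}{\tau^2(m-1)+1+(m-1)c_j}\ \ \text{in (F)},\qquad
\phi_j\to\max\Big\{0,\,1-\frac{c_j}{\bar q(c_j+\tau^2)}\Big\}\ \ \text{in (M)}.\tag{11}
$$

*In (M), if $\bar q(c_j+\tau^2)\ge c_j$, then also $\kappa_j/m\to0$ and $N_j\to\bar q(c_j+\tau^2)$.*

*Proof.* Drop the index $j$ and put $\zeta=\pi_1/(1+\kappa)^2$, so that $\phi=\zeta/N$. For $s\ge2$ we have $\psi(s)/(s+\kappa)^2\le s^2/(s-1)^2\le4$.

In (F), the sizes $2\le s<m$ are therefore negligible, and $s=m$ has zero weight in Eq. (6). Hence $\zeta\to\tau^2m/(m-1)$, which forces $\kappa\to-1$. It follows that $N-\zeta\to\psi(m)/(m-1)^2$. This gives the first formula.

In (M), pass to a subsequence with $\kappa/m\to\delta\in[0,\infty]$. Bounded convergence gives

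$$
\zeta\to\bar q\tau^2-c\,\mathbb E\frac{(1-r)r^2}{(r+\delta)^2},\qquad N-\zeta\to c\,\mathbb E\frac{r^2}{(r+\delta)^2}.
$$

If $\delta>0$, then $\zeta\to0$. This requires $\delta<\infty$ and $\bar q\tau^2<c(1-\bar q)$, and it gives $\phi\to0$. If $\delta=0$, then $\zeta\to\bar q\tau^2-c(1-\bar q)\ge0$ and $N\to\bar q(c+\tau^2)$. The sign of $\bar q\tau^2-c(1-\bar q)$ decides which case occurs on every subsequence, and the claims follow. □

By Eq. (6), the share $\mu_p$ tends to the average of $q\tau^2/N_j$ over $j$. In (M) with $\mathbf C=\mathbf I$, $\tau=1$ and $\bar q\ge1/2$, this tends to $1/2$. The constant in Theorem 1 is therefore sharp.

### 5.2 Clustering Accuracy

We now specialize to a symmetric Dawid–Skene model [17]. The true label $Y$ is uniform on $k\ge2$ classes. Independently for each view, the label $Y_p$ equals $Y$ with probability $\theta\in(0,1]$ and is drawn uniformly otherwise. The base matrices are the normalized indicator matrices of these labels.

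To match Section 4.1, take orthogonal vectors $\boldsymbol\xi_1,\dots,\boldsymbol\xi_k$ of norm $\sqrt k$ whose first coordinates equal one, and put $\mathbf x_p=\boldsymbol\xi_{Y_p}$. Then $\mathbf C=\mathrm{diag}(1,\theta^2,\dots,\theta^2)$ and $\mathbb E[\mathbf x_p\mid Y]=\mathbf C^{1/2}\boldsymbol\xi_Y$.

**Theorem 5.** *In this model let $\lambda=0$ and $\tau=1$, and let $\mathbf H$ be any global maximizer of Eq. (1). Let ACC be the accuracy, under the best matching of labels, of any exact $k$-means partition of its rows.*

*(a) In (M) with $\bar q\ge1/2$,*

$$
\mathrm{ACC}\to\begin{cases}1/k,&1-\bar q<\eta^\star,\\ 1,&1-\bar q>\eta^\star,\end{cases}\qquad \eta^\star=\Big(1-\frac1{2k}\Big)\frac{1-\theta^2}{1+\theta^2}.\tag{12}
$$

*(b) In (F), $\mathrm{ACC}\to1/k$ whenever $\theta^2<\dfrac{m-2}{m-1}-\dfrac1{2km-k-m+1}$.*

*(c) In (M) with $\bar q\ge1/2$, if the nonzero rows are scaled to unit length before $k$-means, then $\mathrm{ACC}\to1$.*

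*Proof.* *Structure of $\mathbf H$.* Let $\phi_1$ now denote the limit in Eq. (11) for $j=1$, and let $\phi$ denote the common limit for $j\ge2$. Then $\phi_1\le\phi<1$. Put $\boldsymbol\Lambda=\mathrm{diag}(\phi_1,\phi,\dots,\phi)$ and $\bar\phi=\mathrm{Tr}\,\boldsymbol\Lambda/k$. We claim that

$$
\mathbf H\mathbf O=\mathbf F(\mathbf I-\boldsymbol\Lambda)^{1/2}+\mathbf G\boldsymbol\Lambda^{1/2}+o(1).\tag{13}
$$

Here $\mathbf G$ has row $\boldsymbol\xi_a^\top/\sqrt{n\pi_1}$ for a single-view sample with observed label $a$, and zero rows otherwise. In (M), $\mathbf F$ has rows $\boldsymbol\xi_{Y_i}^\top/\sqrt n$. In (F), it has entries $z_j(i)/\sqrt{n\psi_j(m)}$ on complete samples and zeros elsewhere.

By Theorem 3 it suffices to check Eq. (13) for $\mathbf H^\star$. On $s=1$ it follows from the definition of $\phi_j$. On the remaining samples in (F), it follows because the sizes $2\le s<m$ are negligible. In (M), the assumption $\bar q\ge1/2$ and Theorem 4 give $\kappa_j/m\to0$ and $c_j/N_j\to1-\phi_j$. The claim then follows from $s/(s+\kappa_j)\le2$ on $s\ge2$ and from $\mathbf z/s-\mathbf C^{1/2}\boldsymbol\xi_Y\to\mathbf 0$ in mean square.

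In both cases $\mathbf F^\top\mathbf F=\mathbf I+o(1)$, the rows of $\mathbf F$ have norm $O(n^{-1/2})$, and its first column is $\mathbf 1/\sqrt n+o(1)$.

*Bounding the $k$-means gain.* Let $\boldsymbol\Pi$ project onto the span of the group indicators of a partition. Then $k$-means maximizes $\|\boldsymbol\Pi\mathbf H\|_F^2$. Call a group *large* if it has more than $n\sqrt{\pi_1}$ samples. Let $\ell\ge1$ be the number of large groups, and write $\boldsymbol\Pi=\boldsymbol\Pi_L+\boldsymbol\Pi_S$ for the large and small parts.

The row bound on $\mathbf F$ gives $\|\boldsymbol\Pi_S\mathbf F\|_F^2=O(\sqrt{\pi_1})$. As $\mathbf G$ has about $n\pi_1$ nonzero rows, Cauchy–Schwarz gives $\|\boldsymbol\Pi_L\mathbf G\|_F^2=O(\sqrt{\pi_1})$. Hence the large groups contribute at most

$$
\phi-\phi_1+(1-\phi)\|\boldsymbol\Pi_L\mathbf F\|_F^2+o(1)\le\phi-\phi_1+\ell(1-\phi)+o(1).\tag{14}
$$

Consider a small group containing $f_an\pi_1/k$ single-view samples with observed label $a$, so that $0\le f_a\le1+o(1)$. We have $\boldsymbol\xi_a^\top\boldsymbol\Lambda\boldsymbol\xi_a=k\bar\phi$, and $\boldsymbol\xi_a^\top\boldsymbol\Lambda\boldsymbol\xi_b=\phi_1-\phi\le0$ for $a\ne b$. The contribution of the group to $\|\boldsymbol\Pi_S\mathbf G\boldsymbol\Lambda^{1/2}\|_F^2$ is zero if all $f_a$ vanish. Otherwise it is at most

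$$
\frac{\|\sum_af_a\boldsymbol\Lambda^{1/2}\boldsymbol\xi_a\|^2}{k\sum_af_a}\le\bar\phi\,\frac{\sum_af_a^2}{\sum_af_a}\le\bar\phi+o(1).
$$

Thus every partition satisfies

$$\|\boldsymbol\Pi\mathbf H\|_F^2\le V_\ell+o(1),\qquad V_\ell=\phi-\phi_1+\ell(1-\phi)+(k-\ell)\bar\phi .$$

The value $V_1$ is attained by forming $k-1$ groups of single-view samples, one for each of $k-1$ observed labels, and one group of all other samples. In (M), the true partition attains $V_k$.

*The two phases.* If $\bar\phi>1-\phi$, then $V_\ell$ is strictly decreasing in $\ell$, so an optimal partition has $\ell=1$. One group contains all but $o(1)$ of the samples, and $\mathrm{ACC}\to1/k$.

If $\bar\phi<1-\phi$ in (M), then $\ell=k$, and Eq. (14) forces $\|\boldsymbol\Pi\mathbf F\|_F^2\to k$. Let $n_{ua}$ count the samples of true class $a$ in group $u$, and let $n_u=\sum_an_{ua}$. Then

$$\|\boldsymbol\Pi\mathbf F\|_F^2=\frac kn\sum_{u,a}\frac{n_{ua}^2}{n_u}\le\frac kn\sum_u\max_an_{ua}.$$

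So the purity tends to one. With $k$ groups and $k$ balanced classes, this implies $\mathrm{ACC}\to1$.

The condition $\bar\phi>1-\phi$ reads $(1-\phi_1)+(2k-1)(1-\phi)<k$. By Eq. (11),

$$
(1-\phi_1,\ 1-\phi)=\Big(\frac1{2\bar q},\ \frac{\theta^2}{\bar q(1+\theta^2)}\Big)\ \text{in (M)},\qquad
\Big(\frac m{2m-1},\ \frac{1+(m-1)\theta^2}{m+(m-1)\theta^2}\Big)\ \text{in (F)}.
$$

Substitution gives (a) and (b).

*Normalized rows.* By Eq. (13), all but $o(1)$ of the rows of $\sqrt n\,\mathbf H\mathbf O$ are within $o(1)$ of $(\mathbf I-\boldsymbol\Lambda)^{1/2}\boldsymbol\xi_{Y_i}$. After normalization, they are therefore within $o(1)$ in mean square of $k$ fixed distinct points, one per class. The square root of the $k$-means cost of a partition is 1-Lipschitz in the data matrix. Hence an optimal partition has cost $o(n)$ on these ideal points. If their minimum distance is $d$, that cost is at least $\frac{d^2}2\sum_u(n_u-\max_an_{ua})$. The purity again tends to one, which proves (c). □

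### 5.3 Discussion and Extension

*Examples:* With $m=7$ and $k=17$, part (b) applies for $\theta\le0.91$. Seven views that are each 90% accurate therefore give accuracy close to $1/17$ once the missing ratio is positive and small enough.

For part (a), let a sample be complete with probability $1-\varepsilon$. Otherwise, draw a rate uniformly from $[0,1]$ and keep each view at that rate, conditioned on keeping at least one. This generator is modelled on that of [2], and it has $\bar q=1-\varepsilon/2$. The limiting accuracy is $1/k$ for $0<\varepsilon<2\eta^\star$ and one for $\varepsilon>2\eta^\star$. Deleting more data can thus repair the clustering.

*Regularization:* Since $\mathbb E\psi_j(s)\ge c_jm^2q^2$, the scales in Proposition 1 tend to one in (M) whenever $\lambda=o(\sqrt m)$. Parts (a) and (c) then hold for the limit $\mathbf H^\star$ of the regularized algorithm, by the same proof. In particular, no fixed $\lambda$ with the zero-filled prior moves the threshold.

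*Rescaling the imputed block:* The natural repair is $\tau^2=(1-q)/q$, which gives imputed and observed rows the same mean squared norm. It does not remove condensation. For $\bar q<1$, Eq. (11) leaves in (M) the share

$$\frac{(1-\bar q)(1-c_j)}{\bar qc_j+1-\bar q},$$

which is positive whenever $c_j<1$. Column $j$ has no condensed share exactly when $\tau^2\le c_j(1-\bar q)/\bar q$. The largest safe scale therefore depends on how well the views agree.

*Row normalization:* This step is customary in spectral clustering [18], but it is not part of Algorithm 1 in [1]. Theorem 5 shows that it can make the difference between chance and perfect accuracy. It takes place after the weights have been chosen, so it does not affect the selection of noise views in Corollary 1.

*Scope:* We report no experiments and make no claim about the benchmark results in [1]. Sections 4 and 5 take $n\to\infty$ first, and Theorem 5 concerns exact $k$-means. For $\lambda>0$, Section 4 identifies the limit of the algorithm but does not prove that it is globally optimal.

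## 6 Conclusion

Freezing the observed blocks does not make EE-IMVC insensitive to its imputation. When missing patterns are repeated, the orthonormality of the imputed blocks reserves a fixed share of the consensus matrix for the incomplete samples, and their patterns can decide which views receive weight. For exchangeable views the effect reduces to one scalar equation per column, from which we obtained sharp many-view thresholds for condensation and for the accuracy of $k$-means. Two questions remain open: the accuracy threshold when $m$ grows together with $n$, and global optimality of the regularized limit.

## References

[1] X. Liu, M. Li, C. Tang, J. Xia, J. Xiong, L. Liu, M. Kloft, and E. Zhu, "Efficient and effective regularized incomplete multi-view clustering," *IEEE TPAMI*, vol. 43, no. 8, 2021.

[2] X. Liu, M. Li, L. Wang, Y. Dou, J. Yin, and E. Zhu, "Multiple kernel k-means with incomplete kernels," in *AAAI*, 2017, pp. 2259–2265.

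[3] X. Liu *et al.*, "Late fusion incomplete multi-view clustering," *IEEE TPAMI*, vol. 41, no. 10, pp. 2410–2423, 2019.

[4] X. Liu *et al.*, "Efficient and effective incomplete multi-view clustering," in *AAAI*, 2019.

[5] J.-H. Won, H. Zhou, and K. Lange, "Orthogonal trace-sum maximization: Applications, local algorithms, and global optimality," *SIAM J. Matrix Anal. Appl.*, vol. 42, pp. 859–882, 2021.

[6] J.-H. Won, T. Zhang, and H. Zhou, "Orthogonal trace-sum maximization: Tightness of the semidefinite relaxation and guarantee of locally optimal solutions," arXiv:2110.05701, 2021.

[7] S. Ling, "Generalized orthogonal Procrustes problem under arbitrary adversaries," arXiv:2106.15493, 2021.

[8] M. van de Velden and Y. Takane, "Generalized canonical correlation analysis with missing values," *Computational Statistics*, vol. 27, no. 3, pp. 551–571, 2012.

[9] H. Liu, X. Wang, X. Xie, L. Wen, and Z. Kang, "Beyond missing rates: Rethinking incomplete multi-view clustering with protocol divergence," arXiv:2606.04857, 2026.

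[10] X. Guan, "Statistical properties of k-means clustering for data missing completely at random," arXiv:2607.01945, 2026.

[11] B. Even, "Clustering Gaussian mixtures with missing data: Computational and statistical thresholds," arXiv:2612.03565, 2026.

[12] T. H. Berlin and M. Kac, "The spherical model of a ferromagnet," *Physical Review*, vol. 86, pp. 821–835, 1952.

[13] J. F. C. Kingman, "A simple model for the balance between selection and mutation," *J. Applied Probability*, vol. 15, pp. 1–12, 1978.

[14] W. Gander, G. H. Golub, and U. von Matt, "A constrained eigenvalue problem," *Linear Algebra Appl.*, vol. 114/115, pp. 815–839, 1989.

[15] Y. Zhang and K. Rohe, "Understanding regularized spectral clustering via graph conductance," in *NeurIPS*, 2018.

[16] M. Journée, Y. Nesterov, P. Richtárik, and R. Sepulchre, "Generalized power method for sparse principal component analysis," *JMLR*, vol. 11, pp. 517–553, 2010.

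[17] A. P. Dawid and A. M. Skene, "Maximum likelihood estimation of observer error-rates using the EM algorithm," *Applied Statistics*, vol. 28, pp. 20–28, 1979.

[18] A. Y. Ng, M. I. Jordan, and Y. Weiss, "On spectral clustering: Analysis and an algorithm," in *NIPS*, 2001.
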